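\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pf}{P_{\rm fail}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Recovery Guarantees for Clustering of Data with Missing Entries using the $\ell_0$ Fusion Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Poddar and Jacob proposed to cluster incomplete data by minimizing an $\ell_0$ fusion penalty, and stated a bound on the probability of failure. We show that this bound is false as stated, and replace it by one that is asymptotically exact. Consider $N$ points in $K$ clusters of size $M$, with each entry observed independently with probability $p$. Their assumptions force points from different clusters to differ by more than the cluster width in at least $s$ features, for an explicit $s$. Put $L=-s\log(1-p+p(1-p)^M)$ and $\Lambda=N(K-1)e^{-L}$. We prove that the failure probability is always at most $3N^2e^{-L/5}$, and is at most $\Lambda+5\Lambda^{3/2}$ once $M$ and $L/\log K$ exceed an absolute constant. The leading term $\Lambda$ is attained. For $K=N^{o(1)}$, the worst-case recovery threshold is $L\sim\log N$, and if $pM\to\infty$ no estimator has a better threshold in terms of $s$. For $K=o(\log^{1/4}N)$, a semidefinite relaxation reaches the same threshold in polynomial time.
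\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} methods based on fusion penalties give each data point its own estimate of a cluster centre, and penalize the differences between these estimates \cite{hocking}. Points whose estimates coincide form a cluster, so the number of clusters need not be supplied. The approach suits incomplete data, because each estimate can be fitted to the observed entries alone. The basic question is how many entries are needed for every point to be classified correctly.

Poddar and Jacob \cite{PJ,PJ2} studied this question for the $\ell_0$ fusion penalty and deterministic, well-separated clusters. They bounded the probability that two points from different clusters can share a centre. Their main theorem \cite[Theorem 2.4]{PJ} then multiplies these probabilities over pairs of points. The pairs are not independent, and Section \ref{sec:noiseless} shows that the theorem does not hold. Their two-point estimate does give a valid guarantee through a union bound, but only when every two points have many observed features in common.

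Sparser sampling has been analysed in random data models. For a noiseless random binary block-constant matrix with $P=N$ features, Xu et al.\ \cite{Xu} showed that the partition with the fewest disagreements is correct if $p^2PM\ge C\log N$, and is likely to be wrong if $p^2PM\le 1/4$. For Gaussian mixtures, Even \cite{Even} determined the sampling rate needed for partial recovery up to logarithmic factors, and gave evidence of a computational gap for large $K$. The worst-case complexity of related partitioning problems is studied in \cite{Eiben}. Our problem can also be viewed as colouring a graph with a planted colouring. There, semidefinite programming is known to succeed when the random edges are independent \cite{Hou}, down to the isolated-vertex threshold \cite{Coja}. These results do not cover the deterministic noisy clusters of \cite{PJ}, where the informative features vary from one pair of points to another and the edges are strongly dependent.

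The aim of this paper is to determine the worst-case failure probability of the $\ell_0$ method under the assumptions of \cite{PJ}. We show that, to first order, the method fails for only one reason: some single point is consistent with an entire wrong cluster. This gives a sharp threshold, with the exact dependence on coherence and cluster separation. Recovery is possible even when most pairs of points have no observed feature in common. We also treat uniform noise with missing entries, a case left open in \cite{PJ}.

The relaxations used in \cite{PJ} are non-convex and have no recovery guarantee. We give a convex relaxation that is exact down to the same threshold when the number of clusters is fixed or grows slowly.

\section{Clustering using the $\ell_0$ fusion penalty}

\subsection{Background}

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^P$ be fixed points, which we identify with their indices. They form $K\ge2$ clusters $C_1,\dots,C_K$ of size $M$, so that $N=KM$. Each entry is observed independently with probability $p\in(0,1)$, and we write $q=1-p$. The matrix $\mathbf S_i$ selects the observed entries of $\mathbf x_i$. The method of \cite{PJ} is
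\begin{equation}\label{l0}
\min_{\{\mathbf u_i\}}\ \sum_{i=1}^N\sum_{j=1}^N\|\mathbf u_i-\mathbf u_j\|_{2,0}
\quad\text{s.t.}\quad \|\mathbf S_i(\mathbf x_i-\mathbf u_i)\|_\infty\le\frac\epsilon2,\quad i=1,\dots,N,
\end{equation}
where $\|\mathbf y\|_{2,0}$ is $0$ for $\mathbf y=\mathbf 0$ and $1$ otherwise. We say that \eqref{l0} \emph{succeeds} if, for every minimizer, $\mathbf u_i=\mathbf u_j$ holds exactly when $i$ and $j$ lie in the same cluster. The probability that it does not succeed is denoted by $\Pf$. Logarithms are natural.

\subsection{Central Assumptions}

The following assumptions are those of \cite{PJ}, with $\epsilon$ read as an upper bound.
\begin{itemize}
\item[] \textbf{A.1 (Cluster separation).} $\|\mathbf x_i-\mathbf x_j\|_2\ge\delta>0$ for $i,j$ in different clusters.
\item[] \textbf{A.2 (Cluster size).} $\|\mathbf x_i-\mathbf x_j\|_\infty\le\epsilon$ for $i,j$ in the same cluster.
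\item[] \textbf{A.3 (Feature concentration).} $\mu(\mathbf x_i-\mathbf x_j)\le\mu_0$ for $i,j$ in different clusters, where $\mu(\mathbf y)=P\|\mathbf y\|_\infty^2/\|\mathbf y\|_2^2$.
\end{itemize}
Put $\kappa=\epsilon\sqrt P/\delta$. We say that a feature $f$ \emph{separates} $i$ and $j$ if $|\mathbf x_i(f)-\mathbf x_j(f)|>\epsilon$. Our upper bounds use A.1 and A.3 only through a weaker assumption.
\begin{itemize}
\item[] \textbf{A.4 (Separating features).} Any two points in different clusters are separated by at least $s$ features, where $s$ is a positive integer.
\end{itemize}

\begin{lemma}\label{sep}
If A.1 and A.3 hold and $\kappa<1$, then A.4 holds with $s$ equal to
\[
s_0=\left\lceil\frac{P(1-\kappa^2)}{\mu_0-\kappa^2}\right\rceil .
\]
\end{lemma}

Two points \emph{conflict} if some feature that separates them is observed in both. By A.2, points of the same cluster never conflict.

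\begin{lemma}\label{conflict}
The partitions induced by the minimizers of \eqref{l0} are exactly the partitions into conflict-free groups $g$ that maximize $\sum_g|g|^2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{appBasic}. Table \ref{tab} collects the notation.

\begin{table}[h]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{cl}
\toprule
$K,\ M,\ N,\ P$ & Numbers of clusters, points per cluster, points and features\\
$p,\ q$ & Probabilities that an entry is observed and missing\\
$\delta,\ \epsilon,\ \mu_0,\ \kappa$ & Parameters of A.1--A.3, and $\kappa=\epsilon\sqrt P/\delta$\\
$s,\ s_0$ & Parameter of A.4, and its value in Lemma \ref{sep}\\
$\psi,\ L,\ \Lambda$ & Defined in \eqref{psi}, \eqref{L} and \eqref{Lambda}\\
$a$ & $\lceil M/200\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Noiseless Clusters with Missing Entries}\label{sec:noiseless}

Suppose first that each cluster consists of copies of one point, and that $C_k$ and $C_l$ are separated by exactly $s$ features. A point $i\in C_k$ has no conflict with $C_l$ if and only if each of these features is missing at $i$ or missing throughout $C_l$. This has probability
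\begin{equation}\label{single}
(q+pq^M)^s .
\end{equation}
In that event, moving $i$ to $C_l$ increases $\sum_g|g|^2$ by $2$, so \eqref{l0} fails.

This observation already refutes \cite[Theorem 2.4]{PJ}. For $K=2$, that theorem asserts
\[
\Pf\le\eta_0=\sum_{i=1}^{M-1}\binom Mi^2\beta_0^{\,i(M-i)},
\]
where $\beta_0<1$ depends only on $p,P,\kappa$ and $\mu_0$. Fix these parameters and let $M\to\infty$ by repeating points. Then $\eta_0\le2\sum_{i\ge1}(M^2\beta_0^{M/2})^i\to0$. However, in any dataset, noisy or not, a point with no observed entry can be moved to another cluster. Hence $\Pf\ge1-(1-q^P)^N\to1$. The error lies in the proof of \cite[Lemma 2.3]{PJ}, which treats pairs with a common point as independent.

\subsection{Noisy Clusters with Missing Entries}

We now show that \eqref{single} governs the general case. We use the following quantities.
\begin{itemize}
\item The exponent for the event that a given feature is entirely missing from at least one of two disjoint sets of $m$ and $n$ points:
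\begin{equation}\label{psi}
\psi(m,n)=-\log\left(q^m+q^n-q^{m+n}\right).
\end{equation}
\item The exponent of the probability \eqref{single}:
\begin{equation}\label{L}
L=s\,\psi(1,M)=-s\log(q+pq^M).
\end{equation}
\item The same probability, summed over all points and all wrong clusters:
\begin{equation}\label{Lambda}
\Lambda=N(K-1)e^{-L}.
\end{equation}
\end{itemize}
Some statements require the condition
\begin{equation}\label{cond}
M\ge C_0,\qquad L\ge C_0\log K,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

The first lemma takes the place of independence between pairs. It says that the worst case occurs when all pairs are separated by the same features.

\begin{lemma}\label{hole}
Assume A.4. Let $A$ and $B$ be sets of $m\ge1$ and $n\ge1$ points such that no cluster meets both. The probability that there is no conflict between $A$ and $B$ is at most $e^{-s\psi(m,n)}$. Moreover, for $m\le n\le M$,
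\begin{equation}\label{psibound}
s\,\psi(m,n)\ge\frac{mL}{M}\max\left\{n-m+1,\ \frac n2\right\}.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{appHole}. The first assertion is of the same type as Kahn's bound for independent sets in bipartite graphs \cite{Kahn}. Proving such bounds by H\"older's inequality is an idea found in \cite{LZ}.

A union bound over mixed groups of $M$ points now gives the right order of magnitude. It loses the constant, because it also pays for the choice of the points that such a group leaves out of its cluster. We avoid this cost by using the objective of \eqref{l0}: nearly all of those points must join other large groups, which is itself unlikely.

Let $a=\lceil M/200\rceil$. A \emph{hole} is a pair of sets of $a$ points each, such that no cluster meets both and there is no conflict between them. A \emph{relocation} is a family of disjoint sets $R_1,\dots,R_K,D$ with $R_l\cap C_l=\emptyset$ such that, writing $r=\sum_l|R_l|$ and $T=D\cup\bigcup_lR_l$,
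\begin{enumerate}
\item $r\ge1$ and $|D|\le\min\{3r,\ 13r^2/M\}$;
\item $|R_l|\le a$ and $|C_l\setminus T|>M/2$ whenever $R_l\ne\emptyset$.
\end{enumerate}
Here $R_l$ represents the points moved into cluster $l$, and $D$ the points left in small groups. The relocation is \emph{undetected} if, for every $l$, there is no conflict between $R_l$ and $C_l\setminus T$.

\begin{lemma}\label{det}
Assume A.2 and $M\ge C_0$. If \eqref{l0} fails, then there is a hole or an undetected relocation.
\end{lemma}

\begin{lemma}\label{prob}
Assume A.4 and \eqref{cond}. The probability that there is a hole or an undetected relocation is at most $\Lambda+5\Lambda^{3/2}$.
\end{lemma}

These lemmas are proved in Appendices \ref{appDet} and \ref{appProb}. They lead to our main result, which is proved in Appendix \ref{appMain}.

\begin{theorem}\label{main}
Assume A.2 and A.4. In particular, one may assume A.1--A.3 with $\kappa<1$ and take $s=s_0$.
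\begin{enumerate}
\item[(i)] For all $K\ge2$ and $M\ge1$, we have $\Pf\le3N^2e^{-L/5}$.
\item[(ii)] If \eqref{cond} holds, then $\Pf\le\Lambda+5\Lambda^{3/2}$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

The next theorem shows that neither the value $s_0$ nor the leading term $\Lambda$ can be improved.

\begin{theorem}\label{lower}
Let $K\ge2$ and $M\ge1$.
\begin{enumerate}
\item[(i)] For any $P$, any $\mu_0\ge1$, and any $\epsilon,\delta$ with $\kappa<1$, there is a dataset satisfying A.1--A.3 for which, with $s=s_0$ and $\lambda=Ne^{-L}$,
\[
\Pf\ge\max\left\{\frac{\lambda}{1+\lambda e^{2L/M}},\ \ 1-(1-e^{-L})^{\lfloor K/2\rfloor}\right\}.
\]
\item[(ii)] For even $s$ and $P\ge Ks/2$, there is a dataset satisfying A.2 and A.4 for which
\[
\Pf\ge\frac{\Lambda}{1+\sqrt{2\Lambda}+\Lambda e^{2L/M}} .
\]
\end{enumerate}
If \eqref{cond} holds and $\Lambda\to0$, then $\Pf=(1+o(1))\Lambda$ for the dataset in (ii), and also for the dataset in (i) when $K=2$.
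\end{theorem}

Other methods face nearly the same obstruction.

\begin{theorem}\label{info}
Consider a sequence of parameters with $\mu_0>1$, $P/\mu_0\le s\le P$ and $Me^{-s\psi(1,2M-1)}\to\infty$. For every estimator, even one that knows the parameters, there are datasets satisfying A.1--A.4 on which the probability of returning the true partition tends to $0$.

For fixed $\theta>0$ and $M\to\infty$, the limit condition holds if $L\le(\frac12-\theta)\log M$. It also holds if $pM\to\infty$ and $L\le(1-\theta)\log M$.
\end{theorem}

The proofs are in Appendices \ref{appLower} and \ref{appInfo}. The second uses a standard label-swapping argument; related arguments appear in \cite{Xu,Even}.

\subsection{Uniform Noise with Missing Entries}

Suppose that $\mathbf x_i=\mathbf c_k+\mathbf n_i$ for $i\in C_k$. The entries of the vectors $\mathbf n_i$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$ with $\epsilon>0$, and are independent of the sampling. Put
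\[
\kappa'=\frac{\epsilon\sqrt P}{\min_{k\ne l}\|\mathbf c_k-\mathbf c_l\|_2},\qquad
\mu'=\max_{k\ne l}\mu(\mathbf c_k-\mathbf c_l),\qquad
s'=\frac{P}{4\max\{\kappa'^2,\mu'\}} .
\]

\begin{corollary}\label{unif}
For every value of $\kappa'$, the bounds of Theorem \ref{main} hold in this model with $s=\lceil s'\rceil$, after adding $N^2e^{-s'/4}$.
\end{corollary}

The proof is in Appendix \ref{appCor}. The result for this model in \cite[Theorem 2.7]{PJ} requires complete data and $\kappa'<\sqrt{6/5}$. For fixed $p$ and $\mu'$ and $P\gg\log N$, Corollary \ref{unif} allows $\kappa'$ to be a small constant multiple of $\sqrt{P/\log N}$.

\section{Convex relaxation of the $\ell_0$ penalty}

Encode a partition by the matrix with entries $Z_{ij}=1-\|\mathbf u_i-\mathbf u_j\|_{2,0}$, and let $\mathbf Z^*$ encode the true partition. We use the semidefinite program
\begin{equation}\label{sdp}
\begin{split}
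\min_{t,\mathbf Z}\ t\quad\text{s.t.}\quad&
\begin{pmatrix}t&\one^T\\ \one&\mathbf Z\end{pmatrix}\succeq0,\qquad Z_{ii}=1,\qquad Z_{ij}\ge0,\\
&Z_{ih}+Z_{jh}\le1\ \text{ for all $h$, whenever $i$ and $j$ conflict.}
\end{split}
\end{equation}
Taking $h=i$ shows that $Z_{ij}=0$ for conflicting pairs. Thus \eqref{sdp} is a strengthening of Lov\'asz's theta program \cite{Lovasz}. Every partition into $k$ conflict-free groups is feasible with $t=k$. The program uses neither $K$ nor $M$.

\begin{theorem}\label{thmsdp}
Assume A.2, A.4 and \eqref{cond}. There is an absolute constant $C_1$ such that the following holds with probability at least
\[
1-\Lambda-5\Lambda^{3/2}-C_1K^2/\sqrt L .
\]
The pair $(K,\mathbf Z^*)$ is the unique solution of \eqref{sdp}, and every feasible pair with $t\le K+(100MK^N)^{-2}$ satisfies $\max_{i,j}|Z_{ij}-Z^*_{ij}|<1/2$. In particular, the true partition is found in polynomial time.
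\end{theorem}

The proof is in Appendix \ref{appSDP}. It finds a large regular subset of the points using Grothendieck's inequality, following \cite{GV,LLV}. It then extends the solution from that subset to the remaining points, as in work on planted colourings \cite{AK,Coja}. Lemma \ref{prob} is what makes the extension possible at the threshold, despite the dependence between conflicts.

\section{Results}

\subsection{Study of the Threshold}

\begin{corollary}\label{threshold}
Let $\kappa<1$, $s=s_0$ and $N\to\infty$, and fix $\theta>0$. Let $\Pf^*$ be the supremum of $\Pf$ over the datasets satisfying A.1--A.3.
\begin{enumerate}
\item[(i)] For any $K$, we have $\Pf^*\to1$ if $L\le(1-\theta)\log N$, and $\Pf^*\to0$ if $L\ge(10+\theta)\log N$.
\item[(ii)] For $K=N^{o(1)}$, we have $\Pf^*\to0$ if $L\ge(1+\theta)\log N$.
\item[(iii)] For fixed $K$, we have $\Pf^*\to0$ if $L-\log N\to\infty$, and $\Pf^*\to1$ if $L-\log N\to-\infty$.
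\end{enumerate}
For $K=o(\log^{1/4}N)$, the success statements also hold for \eqref{sdp}.
\end{corollary}

The proof is in Appendix \ref{appCor}.

\subsection{Comparison of Sampling Rates}

For $p\le1/2$ we have $L\asymp s\min\{p,\,p^2M\}$. In this range, the critical sampling probability is therefore of order
\[
\max\left\{\frac{\log N}{s_0},\ \sqrt{\frac{\log N}{s_0M}}\right\},
\qquad\text{where}\quad \frac1{s_0}\le\frac{\mu_0}{(1-\kappa^2)P}.
\]
The union bound $N^2\beta_0$, which follows from \cite[Lemma 2.2]{PJ}, needs $p$ of order
\[
\frac{\mu_0}{1-\kappa^2}\sqrt{\frac{\log N}{P}} .
\]
For fixed $\mu_0$ and $\kappa$ and for $M\ge P$, the number of observed entries required per point thus falls from order $\sqrt{P\log N}$ to order $\log N$.

\section{Discussion}

Larger clusters help only until $M$ is of order $1/p$. Beyond that, $L$ saturates at $s\log(1/q)$, and each new point is one more chance of an error. This is the opposite of the behaviour predicted by $\eta_0$.

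Our results have the following limits. As in \cite{PJ}, the clusters have equal sizes and there are no outliers. The constants $C_0$ and $C_1$ are large, so Theorems \ref{main}(ii) and \ref{thmsdp} are of asymptotic interest. For unrestricted $K$, the threshold is located only between $\log N$ and $10\log N$. The relaxation is shown to reach the threshold only for slowly growing $K$, although \cite{Even} suggests that some restriction on $K$ is unavoidable. Finally, Theorem \ref{info} requires $s\ge P/\mu_0$, which can exceed $s_0$ by a factor of up to $1/(1-\kappa^2)$. Thus the dependence on $\kappa$ is proved exact for \eqref{l0}, but not for all estimators.

\section{Conclusion}

We have determined the leading term of the worst-case failure probability of $\ell_0$ fusion clustering with missing entries. It is the expected number of ways to move one point into a wrong cluster without a conflict. The resulting threshold is sharp for $K=N^{o(1)}$, and a convex program attains it when there are few clusters.

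\appendices

\section{Proofs of Lemmas \ref{sep} and \ref{conflict}}\label{appBasic}

\begin{proof}[Proof of Lemma \ref{sep}]
Let $\mathbf y$ be the difference of two points from different clusters, and suppose that $n$ features separate them. By A.1 we have $\epsilon^2\le\kappa^2\|\mathbf y\|_2^2/P$. Together with A.3, this gives
\[
\|\mathbf y\|_2^2\le n\|\mathbf y\|_\infty^2+(P-n)\epsilon^2\le\frac{\|\mathbf y\|_2^2}{P}\left(n\mu_0+(P-n)\kappa^2\right).
\]
Hence $n(\mu_0-\kappa^2)\ge P(1-\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conflict}]
By the triangle inequality, conflicting points cannot share a centre. In a conflict-free group, the observed values of each feature lie in an interval of length $\epsilon$, and the midpoints of these intervals form a common feasible centre. The cost of any $\{\mathbf u_i\}$ is $N^2-\sum_g|g|^2$, where $g$ runs over the classes of equal centres. In a maximizing partition, distinct groups must receive distinct centres, since otherwise they could be merged.
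\end{proof}

\section{Proof of Lemma \ref{hole}}\label{appHole}

\begin{proof}
The function $x\mapsto q^n+(1-q^n)q^x$ is log-convex. Hence the symmetric function $\psi$ is concave in each real argument, and it vanishes when that argument is $0$. It follows that
\begin{equation}\label{conc}
\psi(x,n)\ge\frac xm\,\psi(m,n)\qquad(0\le x\le m).
\end{equation}
Fix a feature $f$. For $j\in B$, let $d_{jf}$ be the number of points of $A$ that $f$ separates from $j$. Let $G_j=q$ if $f$ is observed at one or more of these points, and $G_j=1$ otherwise. By conditioning on the sampling of $A$, the probability that $f$ creates no conflict between $A$ and $B$ is $\E\prod_jG_j$. H\"older's inequality and \eqref{conc} give
\[
\E\prod_{j\in B}G_j\le\prod_{j\in B}(\E G_j^n)^{1/n}
=\exp\Big(-\frac1n\sum_j\psi(d_{jf},n)\Big)
\le\exp\Big(-\frac{\psi(m,n)}{mn}\sum_jd_{jf}\Big).
\]
Different features are sampled independently, and $\sum_{j,f}d_{jf}\ge smn$ by A.4. This proves the first assertion.

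Now let $m\le n\le M$. By the binomial theorem,
\[
(q+pq^{n-m+1})^m\ge q^m+mpq^n\ge q^m+(1-q^m)q^n .
\]
Thus $\psi(m,n)\ge m\,\psi(1,n-m+1)$.

Next put $x=q^n$. The weighted AM--GM inequality gives $q+px=(1-x)q+x\ge q^{1-x}$, so $n\psi(1,n)\le(1-x)\log(1/x)$. Also $\log(2-x)\le1-x\le\frac{1+x}2\log(1/x)$. Therefore
\[
\psi(n,n)=\log\frac1x-\log(2-x)\ge\frac{1-x}2\log\frac1x\ge\frac n2\,\psi(1,n),
\]
and \eqref{conc} yields $\psi(m,n)\ge\frac m2\psi(1,n)$. Finally, \eqref{conc} gives $s\psi(1,b)\ge bL/M$ for $b\le M$. Applying this to the two lower bounds on $\psi(m,n)$ proves \eqref{psibound}.
\end{proof}

\section{Proof of Lemma \ref{det}}\label{appDet}

\begin{proof}
We take $C_0$ large enough that $1600\le a\le M/199$. Suppose that there is no hole, and let $\{g\}$ be a maximizing partition other than the true one. The true partition is conflict-free, so
\begin{equation}\label{beats}
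\sum_g|g|\,(|g|-M)\ge0 .
\end{equation}

If a group has at least $a$ points in one cluster, then it has fewer than $a$ other points, since there is no hole. If it has fewer than $a$ points in every cluster, then its size is less than $3a$. Otherwise we could collect its intersections with the clusters until their total size first reaches $a$. At least $a$ points would remain, giving a hole.

Call a group \emph{main} if it contains more than $M/2$ points of some cluster $C_l$, and denote it by $g_l$. Each cluster has at most one main group, and by the previous paragraph each main group belongs to only one cluster. All other groups have size at most $M/2+a$.

Let $R_l=g_l\setminus C_l$, with $R_l=\emptyset$ if $C_l$ has no main group. Let $D$ be the union of the groups that are not main, and put $d=|D|$. If $g_l$ exists, then $|R_l|<a$ and $C_l\setminus T=g_l\cap C_l$. Hence condition 2 holds, and there is no conflict between $R_l$ and $C_l\setminus T$. It remains to verify condition 1.

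A main group contributes at most $(M+a)|R_l|$ to \eqref{beats}. The other groups together contribute at most $-d(M/2-a)$. Hence $d\le3r$. If $r=0$, then $d=0$ and the partition is the true one. So $r\ge1$.

If $4r\ge M$, then $d\le3r\le13r^2/M$. If $4r<M$, then $|T|<M$. A cluster without a main group is contained in $T$, so in this case every cluster has a main group. The numbers $e_l=|g_l|-M$ sum to $-d$. Their positive parts sum to at most $r$, and hence their negative parts sum to at most $r+d$. By \eqref{beats},
\[
0\le\sum_l(e_l^2+Me_l)+d^2-Md\le r^2+(r+d)^2+d^2-2Md\le26r^2-2Md .
\]
Thus $d\le13r^2/M$ in this case too.
\end{proof}

\section{Proof of Lemma \ref{prob}}\label{appProb}

\begin{proof}
We may assume $\Lambda\le1$, so that $e^L\ge N$. As before, $1600\le a\le M/199$. By \eqref{cond} we have $K^2\le e^{L/2}$. Since $e^L\le MK^2/\Lambda$, it follows that
\begin{equation}\label{eL}
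e^L\le(M/\Lambda)^2 .
\end{equation}

\emph{Holes.} By Lemma \ref{hole} and \eqref{cond}, a hole exists with probability at most
\[
\binom Na^2e^{-a^2L/(2M)}\le\left((200eK)^2e^{-L/400}\right)^a\le e^{-aL/800}\le e^{-2L}.
\]

\emph{Relocations.} Fix a relocation, and put $r_l=|R_l|$ and $b_l=|C_l\setminus T|$. The sets $R_l\cup(C_l\setminus T)$ are pairwise disjoint, so they are sampled independently. By Lemma \ref{hole}, the relocation is undetected with probability at most
\begin{equation}\label{undet}
\exp\Big(-\frac LM\sum_lr_l(b_l-r_l+1)\Big).
\end{equation}
For a given $r$, there are at most $\binom Nr(K-1)^r$ choices of $R_1,\dots,R_K$. We sum \eqref{undet} over three ranges of $r$.

\emph{Case $r=1$.} Here $D=\emptyset$ because $M>13$, and the receiving cluster has $b_l=M$. The total is at most $\Lambda$.

\emph{Case $2\le r\le a$.} Here $b_l\ge M-4r$, so \eqref{undet} is at most $e^{-rL+5r^2L/M}$. The number of choices of $D$ is at most $(N+1)^{13r^2/M}\le e^{14r^2L/M}$. By \eqref{eL}, the contribution of $r$ is at most
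\[
\frac{\Lambda^r}{r!}\,e^{19r^2L/M}\le\frac1{r!}\left(\Lambda^{1-38r/M}M^{38r/M}\right)^r .
\]
We have $38r/M\le1/5$. The function $\frac12\log r-38r(\log M)/M$ is concave in $r$, and for large $M$ it is nonnegative at $r=2$ and at $r=a$. Hence $M^{38r/M}\le\sqrt r$ throughout this range. The total is at most
\[
\Lambda^{8/5}\sum_{r\ge2}\frac{r^{r/2}}{r!}\le4\Lambda^{3/2}.
\]
For the last step, the terms with $r\le10$ sum to less than $3.7$, the term with $r=10$ is less than $0.03$, and each later term is at most half of its predecessor.

\emph{Case $r>a$.} By condition 2, \eqref{undet} is at most $e^{-rL/3}$. There are at most $(eN/r)^r\le(200eK)^r$ sets of at most $r$ points, and $D$ is a union of three such sets. The number of relocations is therefore at most $(200eK)^{5r}$, which is at most $e^{rL/6}$ by \eqref{cond}. The total is at most $\sum_{r>a}e^{-rL/6}\le e^{-2L}$.

Adding the four contributions and using $2e^{-2L}\le2\Lambda^2/N^2\le\Lambda^{3/2}$ completes the proof.
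\end{proof}

\section{Proof of Theorem \ref{main}}\label{appMain}

\begin{proof}
Part (ii) follows from Lemmas \ref{det} and \ref{prob}.

For part (i), put $y=N^2e^{-L/5}$. We may assume $y\le1/3$. If $M=1$, failure requires two points without a conflict, which has probability at most $N^2e^{-L}$.

Let $M\ge2$. If \eqref{l0} fails, then by \eqref{beats} some group of size at least $M$ meets two clusters. Hence there is a conflict-free set $S$ of exactly $M$ points that meets two clusters. Write $M-r=\max_l|S\cap C_l|$.

For $1\le r\le M/2$ there are at most $K(MN)^r$ such sets. By Lemma \ref{hole}, each is conflict-free with probability at most $e^{-rL/4}$. These sets contribute at most $K\sum_{r\ge1}(y/K)^r\le2y$.

If $r>M/2$, then $M\ge3$. In this case $S$ splits into two parts of sizes between $M/3$ and $2M/3$, such that no cluster meets both parts. To see this, collect the intersections $S\cap C_l$ in decreasing order of size until their total first reaches $M/3$. The product of the two sizes is at least $2M^2/9$. By Lemma \ref{hole}, these sets contribute at most
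\[
\binom NMe^{-ML/9}\le\left(eKy^{5/9}/N\right)^M=(e/M)^My^{5M/9}\le y .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appLower}

\begin{proof}
For $i\notin C_l$, let $\mathcal E_{il}$ be the event that $i$ has no conflict with $C_l$. Each such event implies failure. We first show that, under A.4,
\begin{equation}\label{pair}
\mathbb P(\mathcal E_{il}\cap\mathcal E_{jl'})\le e^{-2L+2L/M}\qquad(i\ne j).
\end{equation}
This is trivial for $M=1$, so let $M\ge2$. If $l=l'$, apply Lemma \ref{hole} with $m=2$ and $n=M$. If $l\ne l'$, apply it to the pairs $(\{i\},C_l\setminus\{j\})$ and $(\{j\},C_{l'}\setminus\{i\})$. They involve disjoint sets of points, so the two events are independent.

(i) Let $\mathbf y$ have $s_0$ entries equal to $h>0$ and $P-s_0$ entries equal to $\epsilon$, where $h$ is chosen so that $\|\mathbf y\|_2=\delta$. Since $\kappa<1$, we have $h>\epsilon$ and
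\[
\mu(\mathbf y)=\kappa^2+P(1-\kappa^2)/s_0\le\mu_0 .
\]
Place all points of $C_k$ at $k\mathbf y$. Then A.1--A.3 hold, and consecutive clusters are separated by exactly $s_0$ features.

For each point $i$, choose a cluster $l(i)$ next to its own, and let $X$ count the events $\mathcal E_{i\,l(i)}$ that occur. By \eqref{single} and \eqref{pair}, we have $\E X=\lambda$ and $\E X^2\le\lambda+\lambda^2e^{2L/M}$. The first bound follows from $\mathbb P(X>0)\ge(\E X)^2/\E X^2$. For the second bound, the disjoint pairs $(C_1,C_2),(C_3,C_4),\dots$ supply $\lfloor K/2\rfloor$ independent events $\mathcal E_{il}$, each of probability $e^{-L}$.

(ii) Choose disjoint sets $F_1,\dots,F_K$ of $s/2$ features each. Place all points of $C_k$ at $h\one_{F_k}$, where $h>\epsilon$. Let $X$ count all the events $\mathcal E_{il}$ that occur, so that $\E X=\Lambda$. For $i\in C_k$ and distinct $l,l'\ne k$, each of the blocks $F_k,F_l,F_{l'}$ contributes a factor of at most $e^{-L/2}$ to $\mathbb P(\mathcal E_{il}\cap\mathcal E_{il'})$. Together with \eqref{pair}, this gives
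\[
\E X^2\le\Lambda+\Lambda Ke^{-L/2}+\Lambda^2e^{2L/M}.
\]
The bound follows because $K^2e^{-L}\le2\Lambda$.

Finally, suppose that \eqref{cond} holds and $\Lambda\to0$. By \eqref{eL}, we have $\Lambda e^{2L/M}\le M^{4/M}\Lambda^{1-4/M}\to0$. Also $\lambda=\Lambda$ when $K=2$. The lower bounds therefore match Theorem \ref{main}(ii).
\end{proof}

\section{Proof of Theorem \ref{info}}\label{appInfo}

\begin{proof}
We draw the dataset at random, independently of the sampling. Fix a set $F$ of $s$ features. Let $\boldsymbol\sigma$ have independent uniform signs on $F$ and zeros elsewhere. Split the first $2M$ indices uniformly into $C_1$ and $C_2$, and place these clusters at $h\boldsymbol\sigma$ and $-h\boldsymbol\sigma$. For $k\ge3$, place $C_k$ at $kH\one$. If we take $h$ large and then $H$ large, every such dataset satisfies A.1--A.4. Here we use $\mu_0>1$ and $P/s\le\mu_0$.

Call $i\le2M$ \emph{isolated} if no feature of $F$ observed at $i$ is observed at another index $j\le2M$. Let $X_1$ and $X_2$ count the isolated points in $C_1$ and $C_2$. Suppose we relabel the isolated points without changing the cluster sizes, and flip $\boldsymbol\sigma$ on the features observed at the points whose label changed. This leaves the observations unchanged and preserves the prior. Hence, given the observations and the labels of all other points, the $\binom{X_1+X_2}{X_1}$ labellings are equally likely. At most two of them give the same partition. The average success probability of any estimator is thus at most $\E\big[2/\binom{X_1+X_2}{X_1}\big]$.

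Put $L'=s\psi(1,2M-1)$, so that $x=\E X_k=Me^{-L'}\to\infty$. By \eqref{conc}, two given points are both isolated with probability
\[
(q^2+2pq^{2M-1})^s\le(q+pq^{2M-2})^{2s}\le e^{-2L'+2L'/M}.
\]
Eventually $L'\le\log M$, so ${\rm Var}(X_k)/x^2\le1/x+e^{2L'/M}-1\to0$. Thus $X_1,X_2\to\infty$ in probability. The average success probability tends to $0$, and hence so does the smallest one.

The last two assertions follow from $L'\le2L$, from $L'\le s\log(1/q)$, and from
\[
L=s\log\frac1q-s\log(1+pq^{M-1})\ge(1-q^{M-1})\,s\log\frac1q .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thmsdp}}\label{appSDP}

\begin{proof}
For a matrix $\mathbf G$, let $\|\mathbf G\|_{\infty\to1}$ be the maximum of $\mathbf x^T\mathbf G\mathbf y$ over vectors with entries in $[-1,1]$. Grothendieck's inequality (see \cite{GV}) states that
\[
\sum_{i,j}G_{ij}\langle\mathbf a_i,\mathbf b_j\rangle\le2\|\mathbf G\|_{\infty\to1}
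\]
for all real vectors $\mathbf a_i,\mathbf b_j$ of Euclidean norm at most $1$.

Let $\omega_{if}$ be the indicator that feature $f$ is observed at $i$. For $i,j$ in different clusters, fix a set $F_{ij}=F_{ji}$ of exactly $s$ separating features, and define
\[
W_{ij}=\frac1{p^2s}\sum_{f\in F_{ij}}\omega_{if}\omega_{jf},\qquad E_{ij}=W_{ij}-1 .
\]
For $i,j$ in the same cluster, set $F_{ij}=\emptyset$ and $W_{ij}=E_{ij}=0$. The matrix $\mathbf W$ is nonnegative and is supported on conflicting pairs. Put $\nu=\|\mathbf E\|_{\infty\to1}$.

\emph{Step 1: $\E\nu\le24N^2/\sqrt L$.} We use the bounds
\begin{equation}\label{Lupper}
L\le s\log(1/q)\le sp/q,\qquad L\le sM\psi(1,1)\le sMp^2/q .
\end{equation}
With $\xi_{if}=\omega_{if}-p$, we have $\omega_{if}\omega_{jf}-p^2=p\xi_{if}+p\xi_{jf}+\xi_{if}\xi_{jf}$. This splits $\mathbf E$ into two linear parts and a quadratic part $\mathbf Q$. Each entry of a linear part is centred and has variance at most $q/(ps)\le1/L$. The linear parts therefore contribute at most $2N^2/\sqrt L$.

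Let $I$ be a uniformly random set of points, and let $\mathbf Q^I$ keep only the entries of $\mathbf Q$ in $I\times I^c$. Then $\mathbf Q=4\E_I\mathbf Q^I$. For fixed $I$,
\[
p^2s\,\|\mathbf Q^I\|_{\infty\to1}=\max_{\mathbf z\in\{\pm1\}^N}\ \sum_{i\in I}\sum_f\xi_{if}z_i\sum_{j\notin I:\,f\in F_{ij}}z_j\xi_{jf}.
\]
Condition on the variables $\xi_{jf}$ with $j\notin I$, and symmetrize the others with independent signs, at the cost of a factor $2$. Given all the $\xi$'s, each of the $2^N$ resulting sums is sub-Gaussian with variance proxy at most
\[
V=\sum_{i\in I}\sum_f\xi_{if}^2\Big(\sum_{j\notin I:\,f\in F_{ij}}|\xi_{jf}|\Big)^2 .
\]
Their expected maximum is thus at most $\sqrt{2NV\log2}$. Let $n_{if}\le N$ be the number of terms in the inner sum. That sum has second moment at most $n_{if}pq+4n_{if}^2p^2q^2$, and $\sum_{i,f}n_{if}\le N^2s$. Hence $\E V\le N^2sp^2q^2(1+4Npq)$. By Jensen's inequality and \eqref{Lupper},
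\[
\E\|\mathbf Q^I\|_{\infty\to1}\le2\sqrt{2\log2}\,N^2\sqrt{\frac{q^2}{Np^2s}+\frac{4q^3}{ps}}\le\frac{5.3N^2}{\sqrt L}.
\]
This proves the claim.

By Markov's inequality and Lemma \ref{prob}, with the probability stated in the theorem we have $\nu\le M^2/8000$ and there is no undetected relocation. We assume both from now on.

\emph{Step 2: a large regular subset.} Semidefinite duality gives
\[
\max\{\langle-\mathbf E,\mathbf Y\rangle:\mathbf Y\succeq0,\ Y_{ii}=1\}
=\min\{{\rm tr}\,\boldsymbol\Delta:\boldsymbol\Delta\text{ diagonal},\ \boldsymbol\Delta+\mathbf E\succeq0\}.
\]
By Grothendieck's inequality, an optimal $\boldsymbol\Delta$ has trace at most $2\nu$. Its entries are nonnegative because $E_{ii}=0$. Delete the points with $\Delta_{ii}>M/10$, of which there are at most $20\nu/M$.

Let $U$ denote the current set of remaining points, and put $U_l=U\cap C_l$. As long as there are $l$ and $i\in U\setminus C_l$ with $\sum_{j\in U_l}W_{ij}<0.9M$, delete one such $i$ and record it in a set $B_l$.

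Consider any moment at which at most $M/20$ points have been deleted. Then $|U_l|\ge0.95M$, so every $i\in B_l$ satisfies $\sum_{j\in U_l}E_{ij}\le-M/20$. With independent uniform signs $\sigma_l$, we obtain
\[
\frac M{20}\sum_l|B_l|\le-\sum_l\one_{B_l}^T\mathbf E\one_{U_l}
=-\E_\sigma\Big(\sum_l\sigma_l\one_{B_l}\Big)^T\mathbf E\Big(\sum_l\sigma_l\one_{U_l}\Big)\le\nu .
\]
So in fact at most $40\nu/M\le M/200$ points have been deleted. Since points are deleted one at a time, this bound persists until the process stops.

The final set $U$ omits at most $M/200$ points. The restriction of $\mathbf E$ to $U$ has all eigenvalues at least $-M/10$. For $k\ne l$ and $i\in U_k$,
\begin{equation}\label{core}
\sum_{j\in U_l}E_{ij}\ge-0.1|U_l|,\qquad \one_{U_k}^T\mathbf E\one_{U_l}\le\nu\le0.1|U_k||U_l| .
\end{equation}

\emph{Step 3: the solution on $U$.} Let $(t,\mathbf Z)$ be feasible with $t\le K+\tau$, where $0\le\tau\le1$. There are vectors $\mathbf v_0,\dots,\mathbf v_N$ with $\|\mathbf v_0\|^2=t$, and with $\langle\mathbf v_0,\mathbf v_i\rangle=1$ and $\langle\mathbf v_i,\mathbf v_j\rangle=Z_{ij}$ for $i,j\ge1$. Let $\mathbf m_k$ be the mean of the $\mathbf v_i$ over $U_k$, and let $\mathbf e_i=\mathbf v_i-\mathbf m_k$ for $i\in U_k$. Define
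\[
\alpha=\sum_k(1-\|\mathbf m_k\|^2),\qquad\chi=\sum_{k\ne l}\langle\mathbf m_k,\mathbf m_l\rangle .
\]
All terms of both sums are nonnegative, and $\sum_{i\in U}\|\mathbf e_i\|^2\le M\alpha$.

Since $\mathbf Z$ vanishes on the support of $\mathbf W$,
\[
0=\sum_{i,j\in U}W_{ij}Z_{ij}=\sum_{k\ne l}|U_k||U_l|\langle\mathbf m_k,\mathbf m_l\rangle+\sum_{i,j\in U}E_{ij}Z_{ij}.
\]
For $i\in U_k$ and $j\in U_l$, substitute
\[
Z_{ij}=\langle\mathbf e_i,\mathbf e_j\rangle+\langle\mathbf v_i,\mathbf m_l\rangle+\langle\mathbf m_k,\mathbf v_j\rangle-\langle\mathbf m_k,\mathbf m_l\rangle
\]
in the last sum. By the eigenvalue bound, the first term contributes at least $-M^2\alpha/10$ in total. By \eqref{core} and $\langle\mathbf v_i,\mathbf m_l\rangle\ge0$, each of the other three terms contributes at least $-0.1|U_k||U_l|\langle\mathbf m_k,\mathbf m_l\rangle$ on the block $(k,l)$. Therefore $0.7(0.995M)^2\chi\le M^2\alpha/10$, and so $\chi\le\alpha/2$. Now
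\[
0\le\Big\|\mathbf v_0-\sum_k\mathbf m_k\Big\|^2=t-K-\alpha+\chi\le t-K-\frac\alpha2 .
\]
It follows that $t\ge K$, $\alpha\le2\tau$, $\chi\le\tau$ and $\|\mathbf v_0-\sum_k\mathbf m_k\|\le\sqrt\tau$.

\emph{Step 4: the remaining points.} For $i\in C_k$, put $d_i=1-\langle\mathbf v_i,\mathbf m_k\rangle\ge0$. Since $\sum_{i\in U}d_i\le M\alpha$, we have $d_i\le2M\sqrt\tau$ on $U$. We treat the other points one at a time.

Let $T$ be the set of untreated points, so that $1\le|T|\le a$. Some $i\in T$, say in $C_k$, conflicts with a point $j_l\in C_l\setminus T$ for every $l\ne k$. Otherwise, sending each point of $T$ to a wrong cluster for which this fails would give an undetected relocation with $D=\emptyset$.

Averaging $Z_{ih}+Z_{j_lh}\le1$ over $h\in U_l$ gives $\langle\mathbf v_i,\mathbf m_l\rangle\le d_{j_l}$. Step 3 gives $\sum_l\langle\mathbf v_i,\mathbf m_l\rangle\ge1-\sqrt\tau$. Hence
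\[
d_i\le\sqrt\tau+\sum_{l\ne k}d_{j_l}.
\]
Each step thus multiplies the current bound by at most $K$, so $d_i\le2MK^N\sqrt\tau$ for all $i$. Since $\|\mathbf v_i-\mathbf m_k\|^2\le2d_i$, we conclude that
\[
|Z_{ij}-Z^*_{ij}|\le\sqrt{2d_i}+\sqrt{2d_j}+2\tau .
\]
Taking $\tau=0$ proves uniqueness. For $\tau=(100MK^N)^{-2}$, the right side is less than $1/2$.

\emph{Step 5: running time.} Substitute the fixed entries $Z_{ii}=1$, and $Z_{ij}=0$ for conflicting pairs, and add the constraint $t\le3N$. The feasible set is then bounded. It contains a ball of inverse-polynomial radius about the point with $t=2N$ and all free entries equal to $1/(4N)$. The ellipsoid method \cite{GLS} therefore finds a feasible point with value within $\tau$ of the optimum, in time polynomial in $N$ and $\log(1/\tau)=O(N\log N)$. Rounding its entries gives $\mathbf Z^*$.
\end{proof}

\section{Proofs of Corollaries \ref{unif} and \ref{threshold}}\label{appCor}

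\begin{proof}[Proof of Corollary \ref{unif}]
Assumption A.2 holds surely. Take $i\in C_k$ and $j\in C_l$ with $k\ne l$, and let $\mathbf y=\mathbf c_k-\mathbf c_l$. The difference of two noise entries has the triangular density on $[-\epsilon,\epsilon]$. Hence feature $f$ separates $i$ and $j$ with probability at least $\frac12\min\{\mathbf y(f)^2/\epsilon^2,1\}$, independently over $f$. The expected number of separating features is at least
\[
\frac{\|\mathbf y\|_2^2}{2\max\{\epsilon^2,\|\mathbf y\|_\infty^2\}}\ge2s' .
\]
By Chernoff's bound and a union bound over pairs, A.4 fails for $s=\lceil s'\rceil$ with probability at most $N^2e^{-s'/4}$. Now condition on the data and apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
The success statement in (i) follows from Theorem \ref{main}(i). Under the success conditions of (ii) and (iii), condition \eqref{cond} eventually holds and $\Lambda\to0$, so Theorem \ref{main}(ii) applies. If $K=o(\log^{1/4}N)$, then also $K^2/\sqrt L\to0$, so Theorem \ref{thmsdp} applies.

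The failure statements follow from Theorem \ref{lower}(i). In (iii), and in (i) when $M\ge N^{\theta/2}$, we have $\lambda\to\infty$ and $L/M\to0$, so the first bound tends to $1$. In (i) with $M<N^{\theta/2}$, we have $Ke^{-L}\ge N^{\theta/2}$, so the second bound tends to $1$.
\end{proof}

\end{document}
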